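# On the linear convergence of the Sinkhorn algorithm with three overlapping marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropy minimization on a product of probability spaces under three marginal constraints which may overlap arbitrarily. The basic example is given by the three two-way margins of a three-way table. We assume that the cost is bounded and that some feasible density is bounded from above and away from zero. We prove that the unmodified cyclic Sinkhorn algorithm then converges linearly in $L^\infty$, with constants depending only on these bounds. The main point is that the iterates are bounded. This follows from: i) a bound which grows linearly with the number of steps, ii) the fact that large corrections along a line cannot be postponed, and iii) an iteration showing that the set where the iterates are large shrinks faster than any exponential.

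**Keywords:** Sinkhorn algorithm, iterative proportional fitting, overlapping marginals, linear convergence, log-linear models.

**MS Classification:** 45G15, 49M05, 62H17.

## 1 Introduction

Long before it became a tool of computational optimal transport, the Sinkhorn algorithm was used by Deming and Stephan [6] to adjust a table to prescribed margins. In statistics these margins usually overlap. The standard example prescribes the $(x,y)$, $(y,z)$ and $(z,x)$ margins of a three-way table. This is the model without three-factor interaction, the first hierarchical log-linear model for which the fit has no closed form [2]. Its unregularized counterpart is the $(3,2)$ Monge–Kantorovich problem of Gladkov, Kolesnikov and Zimin [10].

For disjoint marginals and bounded costs, linear convergence is well understood. With two marginals it follows from the Hilbert metric argument of Franklin and Lorenz [9]; see [4] for sharper rates. With any number of marginals, Carlier [3] obtained a rate which does not depend on the underlying spaces. He combined the uniform bounds of Di Marino and Gerolin [7] with the coordinate descent analysis of Beck and Tetruashvili [1].

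Much less is known when the marginals overlap. On finite spaces, convergence goes back to Csiszár [5]. Linear convergence follows from the results of Luo and Tseng [13] when the solution is positive, but their constants depend on the table. Eckstein and Lakhal [8] extended Carlier's argument to general linear constraints, *assuming* that the iterates and the solution are uniformly bounded. The sublinear rates of Peyré [14] also depend on a bound on the dual iterates. For the unregularized $(3,2)$ problem with product marginals, bounded dual solutions were obtained in [10].

We prove the missing bound for any three constraints, and deduce linear convergence. More precisely, suppose that $|c|\le\Lambda$ and that the three marginals are those of a density $p$ with $|\log p|\le\Lambda$. Theorem 5.3 states that the potentials of the cyclic algorithm satisfy

$$\|\varphi_j^n-\overline\varphi_j\|_{L^\infty}\le C\theta^n,\qquad j=1,2,3,$$

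where $C$ and $\theta<1$ depend only on $\Lambda$. There is no smallness assumption, no regularity assumption and no modification of the algorithm. The existence of such a density $p$, for some $\Lambda$, is necessary for uniform convergence. To the best of our knowledge, the result is new even for finite three-way tables, where it bounds the number of iterations independently of the size of the table.

The difficulty is the following. The bounds of [3, 7] hold because each variable appears in only one potential. With overlaps, the same computation only gives $\|\varphi^n\|_\infty=O(n)$, and the dual functional only controls an $L^1$ norm. A single step may multiply the density by a huge factor on a tiny set, and thereby pass its error on to still smaller sets. We show that the measure of these sets decays so fast that it overtakes the linear growth.

Three ingredients are borrowed. Alternating sums over the vertices of a box are a standard tool for sums of functions of two variables, see [10]. Inequality (4.11) is a version, along one line, of the comparison with a test measure used in [5, 12]. The iteration over levels in Lemma 4.4 is of John–Nirenberg type [11]. Once the iterates are bounded, the $L^2$ argument is that of [1, 3, 8].

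## 2 Sinkhorn algorithm with overlapping marginals

Let $(X,\mathcal F,m)$ be the product of $N$ probability spaces $(X_i,\mathcal F_i,m_i)$, and let $S_1,S_2,S_3$ be arbitrary subsets of $\{1,\dots,N\}$. The index $j$ of $S_j$ is understood modulo 3. We denote by $E_j$ the integration with respect to the coordinates outside $S_j$. The operators $E_j$ are commuting orthogonal projections of $L^2(m)$.

We are given a cost $c$ and marginal densities $\mu_j$, where $\mu_j$ depends only on the coordinates in $S_j$. Throughout, we assume that there are a measurable function $p$ and a constant $\Lambda$ such that

$$|c|\le\Lambda,\qquad |\log p|\le\Lambda,\qquad E_jp=\mu_j\quad(j=1,2,3). \tag{2.1}$$

We fix representatives for which this holds everywhere, and we do not require $p$ to have mass one. The condition on the marginals is called reducibility in [10].

We look for bounded potentials $\varphi_j$, depending only on the coordinates in $S_j$, which solve the Schrödinger system

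$$E_j\big(e^{-c+\varphi_1+\varphi_2+\varphi_3}\big)=\mu_j,\qquad j=1,2,3. \tag{2.2}$$

The Sinkhorn algorithm starts from $\varphi^0=0$. Step $n\ge1$ changes only the potential of index $j\equiv n$:

$$\varphi_j^n=\log\mu_j-\log E_j\big(e^{-c+\varphi_{j+1}^{n-1}+\varphi_{j+2}^{n-1}}\big). \tag{2.3}$$

We set $q^n=e^{-c+\varphi_1^n+\varphi_2^n+\varphi_3^n}$ and $\varrho_n=q^{n-1}/q^n=E_jq^{n-1}/\mu_j$. The algorithm is block coordinate descent for

$$F(q)=\int_X(q-p\log q)\,dm .$$

Since $t-1-\log t\ge(\sqrt t-1)^2$, we have

$$\delta_n:=F(q^{n-1})-F(q^n)=\int\mu_j(\varrho_n-1-\log\varrho_n)\,dm\ \ge\ \big\|\sqrt{q^{n-1}}-\sqrt{q^n}\big\|_2^2 . \tag{2.4}$$

If we fix the coordinates in $S_1\cap S_2\cap S_3$, then (2.1)–(2.3) become the same problem in the remaining coordinates, with the same $\Lambda$. Our estimates will be in $L^\infty$ and will depend only on $\Lambda$. We may therefore assume that this intersection is empty.

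Let $x_j$ be the group of coordinates in $S_{j+1}\cap S_{j+2}$, and let $\sigma_j$ be the group of those which belong to $S_j$ only. An empty group is a one-point space. Thus $\varphi_j$ is a function of $(x_{j+1},x_{j+2},\sigma_j)$. Integrals such as $\int\cdot\,dx_j$ are taken against the corresponding factors of $m$, and $|E|$ is the measure of a set $E$ in the relevant factor. Define

$$h_n(x_1,x_2,x_3)=\sum_{j=1}^3\int\varphi_j^n\,d\sigma_j,\qquad u_n=e^{h_n},\qquad r_n=u_{n-1}/u_n .$$

Then $h_n$ is a sum of three functions of two variables, and $r_n$ does not depend on $x_n$.

From now on, $C$ denotes a constant which depends only on $\Lambda$ and may change from line to line. "Large" means larger than such a constant.

**Lemma 2.1.** *One has $|h_n-\log q^n|\le13\Lambda$. There is $K\ge2$, depending only on $\Lambda$, such that $\sum_n\delta_n\le K$ and, for $n\ge1$,*

$$K^{-1}\le\int u_n\,dx_n\le K,\qquad K^{-1}r_n\le\int u_{n-1}\,dx_n\le Kr_n, \tag{2.5}$$

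$$\|h_n\|_1\le K,\qquad \sup|h_n|\le Kn, \tag{2.6}$$

$$\int(1+r_n)\mathbf 1_{\{r_n\notin[1/K,K]\}}\le K\delta_n. \tag{2.7}$$

*Proof.* We have $q-p\log q\ge e^{-\Lambda}|\log q|-C$ and $F(q^n)\le F(q^0)\le C$. This bounds $\|\log q^n\|_1$ and $\sum\delta_n$.

Let $\operatorname{osc}_v$ denote the largest variation of a function when only the group $v$ changes. If $j\equiv n$ and $\{i,j,k\}=\{1,2,3\}$, then (2.3) gives

$$\operatorname{osc}_{\sigma_j}\varphi_j^n\le4\Lambda,\qquad \operatorname{osc}_{x_i}\varphi_j^n\le4\Lambda+\operatorname{osc}_{x_i}\varphi_k^{n-1},$$

because $\varphi_i$ does not depend on $x_i$. The first inequality yields $|h_n-\log q^n|\le13\Lambda$. Hence we get (2.5) and the $L^1$ bound. The second shows that the oscillation of $h_n$ is at most $24\Lambda n$, which completes (2.6).

Finally, $|\log r_n-\log\varrho_n|\le26\Lambda$. If $K\ge2e^{26\Lambda}$ and $r_n\notin[1/K,K]$, then $\varrho_n\notin[1/2,2]$. In that case $1+r_n\le C(\sqrt{\varrho_n}-1)^2$, with $C$ independent of $K$. So (2.7) follows from (2.4). □

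## 3 Bounds outside a small set

We call a triple $(x_1,x_2,x_3)$ a *cell*, and a value of one of the three variables a *point*. The *slice* of a point is the set of cells containing it. A *line* is obtained by fixing two of the variables, its *endpoints*. The remaining variable is its *direction*. The lines *of step $n$* are those of direction $x_n$. By (2.5), step $n$ gives each of them a mass between $1/K$ and $K$. We write $(x,y,z)$ for a cyclic permutation of $(x_1,x_2,x_3)$.

Let $L\ge100K$. A point is *$L$-regular at time $n$* if, for each $k\in[n-4,n]$, the set $\{|h_k|>L\}$ has measure at most $1/100$ in its slice. In the next lemma, regularity is always meant at time $n\ge5$.

**Lemma 3.1.** *Let $\omega$ be a cell whose three points are $L$-regular.*

*(i) One has $h_n(\omega)\le50L$.*

*(ii) Suppose that, for each $k\in\{n-2,n-1,n\}$, the line of step $k$ through $\omega$ contains a cell with $L$-regular points at which $u_k\ge1/(2K)$. Then $h_n(\omega)\ge-50L$.*

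*Proof.* Write $\omega=(x,y,z)$, and let $\omega'=(x',y',z')$ be a random cell distributed according to the product measure. Set

$$D_k^z=h_k(x,y,z')-h_k(x,y',z')-h_k(x',y,z')+h_k(\omega'),$$

and define $D_k^x$ and $D_k^y$ similarly. The quantity $D_k^z$ changes only at steps of direction $z$. Since $h_k$ is a sum of functions of two variables,

$$h_k(\omega)=D_k^x+D_k^y+D_k^z+h_k(x,y',z')+h_k(x',y,z')+h_k(x',y',z)-2h_k(\omega').$$

By (2.6), $|h_k(\omega')|\le L$ except with probability $1/100$. Hence, for $k\in[n-2,n]$,

$$|h_k(\omega)-D_k^x-D_k^y-D_k^z|\le5L\quad\text{except with probability }4/100. \tag{3.1}$$

Let $k'\in[n-4,k]$ be the last step of direction $z$ up to time $k$. By (2.5) and Markov's inequality, $h_{k'}(x,y,z')\le\log(100K)\le L$ except with probability $1/100$. Therefore

$$D_k^z=D_{k'}^z\le4L\quad\text{except with probability }4/100. \tag{3.2}$$

The same holds for the other two directions. The total probability of failure is less than one, so $h_n(\omega)\le17L$.

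For (ii), let $k\in[n-2,n]$ be the step of direction $z$. Apply (3.1), and (3.2) for the directions $x$ and $y$, to the cell $(x,y,\tilde z)$ provided by the assumption. This gives $D_n^z=D_k^z\ge-14L$ except with probability $12/100$. Doing the same in the other directions and using (3.1) once more, we get $h_n(\omega)\ge-47L$. □

**Lemma 3.2.** *There is $A_0\ge100K$, depending only on $\Lambda$, such that for $n\ge7$,*

$$|\{|h_n|>A_0\}|\le C\bar\delta,\qquad\text{where }\ \bar\delta=\sum_{l=n-5}^n\delta_l .$$

*Proof.* Define

$$e=K\sum_{l=n-5}^n(u_{l-1}+u_l)\mathbf 1_{\{r_l\notin[1/K,K]\}} .$$

By (2.5) and (2.7), $\int e\le C\bar\delta$. If $k,k'\in[n-6,n]$ and $|k-k'|\le2$, then $u_k\le K^2u_{k'}+e$. Comparing with the last step of direction $x_i$, we obtain

$$K^{-3}-\int e\,dx_i\le\int u_k\,dx_i\le K^3+\int e\,dx_i \tag{3.3}$$

for $k\in[n-4,n]$ and $i=1,2,3$.

Let $\zeta=10^{-4}K^{-6}$. We claim that every point $x$ with $\iint e(x,y,z)\,dy\,dz\le\zeta$ is $L_0$-regular at time $n$, for a constant $L_0\ge100K$.

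Fix $k\in[n-4,n]$, and let $k'\le k$ be the last step of direction $x$. Put $\psi(y,z)=\exp\int h_{k'}(x',y,z)\,dx'$. By Jensen's inequality $\psi\le K$, and by (2.6) $\|\log\psi\|_1\le K$. Moreover, there are positive functions $\alpha,\gamma$ with

$$u_k(x,y,z)=\alpha(y)\gamma(z)\psi(y,z).$$

Choose $\alpha^*$ such that $|\{\alpha>\alpha^*\}|\le\zeta\le|\{\alpha\ge\alpha^*\}|$, and choose $\gamma^*$ similarly. By (3.3), the slice has mass at most $K^3+1$. Jensen's inequality on $\{\alpha\ge\alpha^*\}\times\{\gamma\ge\gamma^*\}$ then gives

$$\alpha^*\gamma^*\zeta^2e^{-K/\zeta^2}\le K^3+1 .$$

By (3.3) again, the part $\{\gamma>\gamma^*\}$ of the slice has mass at most $(K^3+1)\zeta$. Hence, for $y$ outside a set of measure $6K^6\ze$ at most, where $\ze:=\zeta$,

$$\int e\,dz+\int_{\{\gamma>\gamma^*\}}u_k\,dz\le\tfrac12K^{-3}.$$

For such $y$, the lower bound in (3.3) gives $K\alpha(y)\gamma^*\ge K^{-3}/2$. The same argument applies with $y$ and $z$ exchanged. Thus $C^{-1}\le\alpha(y)\gamma(z)\le C$ outside a set of measure $14K^6\zeta<1/200$. Also $|\log\psi|\le200K$ outside a set of measure $1/200$. The claim follows.

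The points which are not $L_0$-regular therefore have measure at most $C\bar\delta$. By (3.3), their slices have total $u_k$-mass at most $C\bar\delta$. Consider a line of step $k\in[n-2,n]$ with regular endpoints which violates the assumption of Lemma 3.1(ii). It has mass at least $1/(2K)$ on irregular points. Such lines thus have measure at most $C\bar\delta$. We conclude by Lemma 3.1, with $A_0=50L_0$. □

## 4 Uniform bounds

We now improve Lemma 3.2 repeatedly, on a long interval of time, until the set where $|h_n|$ is large becomes negligible. Fix the constants

$$B=4Ke^{A_0},\quad L_1=A_0+\log(8B^5),\quad A=50L_1,\quad C_1=4K^2e^{2A},\quad \eta=(10^4e^AC_1)^{-2},$$

and write $\varepsilon_n=|\{|h_n|>A\}|$. Fix also a large integer $b$. A pair $(a,w)$, with $a\ge7$ and $w$ large, is *admissible* if

$$\sum_{a\le n\le b}|\{|h_n|>A_0\}|\le\eta,\qquad \sum_{a\le n\le b}\varepsilon_n\le\Sigma:=e^{-w}. \tag{4.1}$$

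An admissible pair is fixed until the end of Lemma 4.5. When we discuss step $n$, we use the convention

$$(x,y,z)=(x_{n+1},x_{n+2},x_n).$$

The steps $n-2$, $n-1$, $n$ then have directions $x$, $y$, $z$. We call $x$ the *first endpoint* of the line $(x,y)$.

**Lemma 4.1.** *Let $v_n=u_n\mathbf 1_{\{h_n>50A\}}$. For $n\in[a+4,b]$,*

$$|\{r_n<e^{-A}/(2K)\}|\le2\varepsilon_{n-1},\qquad \int v_n\le C\sum_{k=n-4}^n\varepsilon_k .$$

*Proof.* On a line where $r_n<e^{-A}/(2K)$, (2.5) gives $\int u_{n-1}dz<e^{-A}/2$. So $h_{n-1}<-A$ on at least half of the line. This proves the first bound.

The points which are not $A$-regular at time $n$ have measure at most $C\sum_{k=n-4}^n\varepsilon_k$. By Lemma 3.1(i), $v_n$ vanishes outside their slices. For the variables $x$ and $y$, each slice has $u_n$-mass at most $K$. For the variable $z$, each slice has $u_{n-1}$-mass at most $K$. Moreover $u_n\le2Ke^Au_{n-1}$, except on the lines considered above, whose total $u_n$-mass is at most $2K\varepsilon_{n-1}$. □

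By Markov's inequality, we can choose *reference points* $x^\circ,y^\circ,z^\circ$, one for each variable, in whose slices (4.1) holds with $3\eta$ and $3\Sigma$ in place of $\eta$ and $\Sigma$. They are $A$-regular at all times in $[a+4,b]$. For $n\in[a+20,b]$, define the *defect* of a point $x$ by

$$\begin{aligned}d_n(x)=\sum_{k=n-10}^n\Big(&|\{(y,z):|h_k(x,y,z)|>A\}|+\iint v_k(x,y,z)\,dy\,dz\\&+|\{z:|h_k(x,y^\circ,z)|>A\}|+|\{y:|h_k(x,y,z^\circ)|>A\}|\Big),\end{aligned}$$

and similarly for the other two variables. Then $\sum_n\int d_n\le C\Sigma$.

Let $\Theta$ be a large parameter with $\Theta\le w/20$, and put $\tau=e^{-4\Theta}$. A point is *good at time $n$* if $d_n\le\tau$, and *bad* otherwise. Good points are $A$-regular at times $n-1$ and $n$. For each variable,

$$\sum_{a+20\le n\le b}|\{\text{bad points at time }n\}|\le C\Sigma/\tau\le\tau. \tag{4.2}$$

A line of step $n$ is *tame* if

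$$\int u_n\mathbf 1_{\{u_n>e^{2\Theta}\}}\,dz\le e^{-\Theta}.$$

We denote by $\nu_n$ the measure of the lines of step $n$ which are not tame. By (2.5), every tame line satisfies

$$\int_{E^c}u_n\,dz\ge\frac1{2K}\qquad\text{whenever }|E|\le2\tau. \tag{4.3}$$

Finally, for a fixed point $x$, we can write

$$u_k(x,y,z)=\alpha_k(y)\gamma_k(z)\phi_k(y,z),\qquad \phi_k=u_k(x^\circ,\cdot,\cdot). \tag{4.4}$$

Steps of direction $z$ change only $\alpha$, steps of direction $y$ change only $\gamma$, and steps of direction $x$ change neither. If $y$ is good at time $n$ and $k\in[n-10,n]$, then $|\log\phi_k(y,\cdot)|\le A$ outside a set of measure $\tau$. The same holds for a good $z$.

The next lemma reduces our task to proving that most lines are tame. It is essential that its conclusion involves the same threshold $A$ as (4.1).

**Lemma 4.2.** *For $n\in[a+20,b]$, one has $\varepsilon_n\le C\sum_{k=n-10}^n\nu_k$.*

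*Proof.* Here "good" means good at time $n$. Call a point *sound* if, at every step $k\in[n-10,n]$ whose lines lie in its slice, the non-tame lines have measure at most $10^{-3}$ in that slice. We show that a sound point $x$ is $L_1$-regular at time $n$.

Use (4.4). Let $\bar\alpha$ and $\bar\gamma$ be the integrals of $\alpha$ and $\gamma$ over the good points. In the slice of $x$, call the lines with $y$ fixed *rows* and those with $z$ fixed *columns*. Row steps and column steps alternate.

Consider a column step $k\in[n-10,n]$. Let $z$ and $z'$ be good, and let the column $z$ be tame. For $y$ outside a set of measure $2\tau$,

$$u_k(x,y,z')\ge e^{-2A}\,\frac{\gamma(z')}{\gamma(z)}\,u_k(x,y,z).$$

Integrating in $y$ and using (2.5) and (4.3), we get $\gamma(z')\le2K^2e^{2A}\gamma(z)$. The good tame columns have measure at least $1/2$. So after a column step,

$$\gamma\le C_1\bar\gamma\quad\text{at all good points.} \tag{4.5}$$

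Likewise, $\alpha\le C_1\bar\alpha$ at all good points after a row step.

Now consider a row step $k$ preceded by a column step in $[n-10,n]$, so that (4.5) still holds. Except for a set of rows of measure $3\sqrt\eta$, we have $|\log\phi_k(y,\cdot)|\le A_0$ outside a set of measure $\sqrt\eta$. For these rows,

$$K\ge\int u_k\,dz\ge\alpha(y)e^{-A_0}(1-C_1\sqrt\eta)\bar\gamma,$$

so $\alpha(y)\bar\gamma\le B$. Suppose that such a row is also good and tame. Apply (4.3) with $E$ consisting of the bad $z$ and those where $|\log\phi_k(y,z)|>A$. This gives

$$\frac1{2K}\le\alpha(y)\big(e^{A_0}+e^AC_1\sqrt\eta\big)\bar\gamma,$$

so $\alpha(y)\bar\gamma\ge1/B$.

The $3\sqrt\eta$ discarded rows contribute at most $3C_1\sqrt\eta\,\bar\alpha\le\bar\alpha/2$ to $\bar\alpha$. Therefore

$$\frac1{2B}\le\bar\alpha\bar\gamma\le2B,\qquad \frac1{2B^2}\le\frac{\alpha}{\bar\alpha}\le2B^2\ \text{ outside a set of measure }2\cdot10^{-3}.$$

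The symmetric statement holds for a column step preceded by a row step. After three row or column steps, and in particular at all times $k\in[n-4,n]$, we thus have $|\log(\alpha\gamma)|\le\log(8B^5)$ outside a set of measure $4\cdot10^{-3}$. Since $|\log\phi_k|\le A_0$ outside a set of measure $3\eta$, the point $x$ is $L_1$-regular.

The points which are not sound have measure at most $C\sum_k\nu_k$. This is at most $2\tau$, because $\nu_k\le e^\Theta\int v_k\le Ce^\Theta\Sigma$. By (4.3), a tame line of step $k$ therefore contains a sound point at which $u_k\ge1/(2K)$. Lemma 3.1 now gives $|h_n|\le50L_1=A$ on every cell whose points are sound and whose lines of steps $n-2$, $n-1$, $n$ are tame. □

**Lemma 4.3.** *Let $\kappa\le\Theta$ be large. Let $P_n$ be the set of lines of step $n$ which have at least one good endpoint and on which $u_{n-1}>e^\kappa$ for a set of good $z$ of positive measure, goodness being meant at time $n$. Then*

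$$\sum_{a+20\le n\le b}|P_n|\le C\Sigma e^{-\kappa}.$$

*Proof.* Fix $x$, and let $Y$ be the set of good $y$ with $(x,y)\in P_n$. If $x$ is $A$-regular at time $n-1$, then $Y$ is empty by Lemma 3.1(i).

Otherwise, use (4.4) at time $n-1$, and let $\gamma^*$ be the supremum of $\gamma$ over the good points. By Lemma 3.1(i), $\phi_{n-1}(y,z)\le e^{50A}$ when $y$ and $z$ are good. Hence $\alpha\gamma^*\ge e^{\kappa-50A}$ on $Y$. For every good $z$,

$$K\ge\int u_{n-1}(x,y,z)\,dy\ge\frac{\gamma(z)}{\gamma^*}\,e^{\kappa-51A}(|Y|-\tau).$$

Thus $|Y|\le Ce^{-\kappa}$. The measures of the sets of irregular points sum over $n$ to at most $C\Sigma$. This settles the lines whose endpoint $y$ is good.

For the lines whose endpoint $x$ is good, exchange the roles of $x$ and $y$. The ratio $u_k(x,y,z)/u_k(x,y^\circ,z)$ is the same for $k=n-2$ and $k=n-1$. So the argument can be repeated, with $\int u_{n-2}\,dx\le K$ in the displayed inequality. □

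We come to the main estimate. Roughly, once a line has received a moderate correction, its later corrections are on average hardly larger. The exception occurs when its mass is held by bad points, which is measured by the quantity $\mathcal M$ below. Set

$$\ell=\lceil\log_2b\rceil+1,\qquad G(\Theta)=\frac1{100}\max\Big(\sqrt\Theta,\frac\Theta\ell\Big).$$

**Lemma 4.4.** *Let $\mathcal L$ be a measurable set of lines, and let $\mathcal L_n$ consist of its lines of direction $x_n$. Let $a'\ge a+20$ and $a''=a'(1+6K/\Theta)$, and put*

$$\mathcal M=\sum_{a'\le n\le b}\int_{\mathcal L_n}\int_{\{z\text{ bad at time }n\}}u_{n-1}\mathbf 1_{\{u_{n-1}>e^{w/2}\}} .$$

*Then*

$$\sum_{a''\le n\le b}|\{\text{lines of }\mathcal L_n\text{ not tame at step }n\}|\le\Sigma e^{-G(\Theta)}+e^{3\Theta}\mathcal M. \tag{4.6}$$

*Proof.* Let $J=\lceil\sqrt\Theta\rceil$ if $\Theta\le\ell^2$, and $J=\ell$ otherwise. Put $\kappa=\Theta/(24J)$. Then $\kappa\ge2G(\Theta)$, so $\kappa$ is large. For a line $(x,y)$ of step $n$, set

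$$t_n=-\log r_n(x,y),\qquad \rho_n=\int r_{n-1}(x,z)\,dz .$$

By (2.5),

$$\rho_n\le C+K\iint v_{n-2}\,dy\,dz,\qquad r_n\le C+K\int v_{n-1}\,dz,\qquad \int r_{n-2}(y,z)\,dz\le K^2. \tag{4.7}$$

*Exceptional steps.* Call step $n$ *exceptional* for the line if one of the following holds:

(a) both endpoints are bad at time $n$;

(b) $\rho_n>e^\kappa$;

(c) $\int u_{n-1}\mathbf 1_{\{u_{n-1}>e^\kappa\}}\,dz>e^{-2\Theta}$.

Let $\mathcal E$ be the sum over $n\in[a',b]$ of the measure of the lines of $\mathcal L_n$ for which step $n$ is exceptional. By (4.2), case (a) contributes at most $C\Sigma^2/\tau^2\le C\Sigma e^{-12\Theta}$. By (4.7) and Lemma 4.1, case (b) contributes at most $C\Sigma e^{-\kappa}$.

If (c) holds, (a) fails and the line is not in $P_n$, then the line has $u_{n-1}$-mass more than $e^{-2\Theta}$ on bad $z$. The cells where $u_{n-1}\le e^{w/2}$ account for at most $Ce^{w/2}\Sigma/\tau\le e^{-2\Theta}/2$ of this mass. Together with Lemma 4.3, this gives

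$$\mathcal E\le C\Sigma e^{-\kappa}+2e^{2\Theta}\mathcal M. \tag{4.8}$$

For each line, define

$$W=\sum_{\substack{a'\le n\le b\\ n\text{ exceptional}}}\big(4\Theta+\log_+\rho_n+\log_+r_n\big).$$

We use $\log_+s\le\Theta+e^{-\Theta}s\mathbf 1_{\{s>e^\Theta\}}$, then (4.7) and Lemma 4.1, to obtain

$$\int_{\mathcal L}W\le6\Theta\,\mathcal E+C\Sigma e^{-\Theta}. \tag{4.9}$$

If step $k$ is not exceptional and $t_k\le\Theta$, then

$$\int u_k\mathbf 1_{\{u_k>e^{t_k+\kappa}\}}\,dz\le e^{t_k-2\Theta}\le e^{-\Theta}.$$

So the line is tame at step $k$. Moreover, normalizing the restriction of $u_k$ to $\{u_k\le e^{t_k+\kappa}\}$ gives a probability density $\pi$ on the line with

$$\pi\le2Ku_k,\qquad \pi\le2Ke^{t_k+\kappa}. \tag{4.10}$$

*Comparison along the line.* Let $k<k'$ be two steps of the line's direction, and let $\pi$ be a bounded probability density on the line. Jensen's inequality gives $\int\pi\log(u_{k'}/\pi)\le\log\int u_{k'}\le\log K$. Expressing $u_{k'}$ in terms of $u_k$, we get

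$$\sum_nt_n\le\log K+\int\pi\log\frac\pi{u_k}\,dz+\sum_n\int\pi\log(r_{n-1}r_{n-2})\,dz, \tag{4.11}$$

where $n$ ranges over $k+3,k+6,\dots,k'$.

Suppose that $\pi\le2Ke^{\lambda+\kappa}$ with $0\le\lambda\le\Theta$. In particular $\tau\sup\pi\le1$. By Jensen's inequality and (4.7),

$$\int\pi\log r_{n-1}\le\lambda+\kappa+C+\log\rho_n,\qquad \int\pi\log r_{n-2}\le\lambda+\kappa+C .$$

If $x$ is good at time $n$, then

$$\int\pi r_{n-1}\,dz\le C+K\sup\pi\iint v_{n-2}\,dy\,dz\le C .$$

In the same way, $\int\pi r_{n-2}\,dz\le C$ if $y$ is good. At a non-exceptional step, the term $\lambda$ is therefore needed only once:

$$\int\pi\log(r_{n-1}r_{n-2})\le\begin{cases}\lambda+2\kappa+C&\text{if $n$ is not exceptional,}\\ \lambda+2\Theta+\log_+\rho_n&\text{in all cases.}\end{cases} \tag{4.12}$$

*Excursions.* Fix a line and consider the steps of its direction in $[a',b]$. Put $\tilde t_n=\Theta$ at exceptional steps and $\tilde t_n=\min(t_n,\Theta)$ at the others. For $\Theta/2\le\lambda<\Theta$, a *$\lambda$-excursion* is a maximal run of consecutive such steps on which $\tilde t_n>\lambda$. We keep only the excursions which meet $[a'',b]$, and we let $N_\lambda$ be their total number of steps. We claim that each of them satisfies

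$$\sum(t_n-\lambda)\le\sum_{\text{not exceptional}}3\kappa+\sum_{\text{exceptional}}(3\Theta+\log_+\rho_n). \tag{4.13}$$

Let $k$ be the step of the same direction which precedes the excursion.

If $k\ge a'$, then $k$ is not exceptional and $t_k\le\lambda$. The claim follows from (4.10)–(4.12), since $\kappa$ is large.

If $k<a'$, the excursion has at least $2Ka'/\Theta$ steps. Take $\pi=1$ in (4.11), and use (4.12) with $0$ in place of $\lambda$. By (2.6), $\int\pi\log(\pi/u_k)\le Ka'$. This is at most $\lambda$ times the number of steps, so the claim follows again.

We have $\tilde t_n\le t_n$ at non-exceptional steps, and $\tilde t_n\le t_n+\Theta+\log_+r_n$ at exceptional ones. Summing (4.13) over the retained excursions gives

$$\sum(\tilde t_n-\lambda)\le3\kappa N_\lambda+W .$$

All terms on the left are positive. If $\lambda+6\kappa<\Theta$, each retained $(\lambda+6\kappa)$-excursion lies in a retained $\lambda$-excursion. Hence $6\kappa N_{\lambda+6\kappa}\le3\kappa N_\lambda+W$, and so $N_{\lambda+6\kappa}\le\frac12N_\lambda+W$. Iterating $J$ times from $\lambda=\Theta/2$, we obtain

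$$N_{3\Theta/4}\le2^{-J}N_{\Theta/2}+2W. \tag{4.14}$$

Every step in $[a'',b]$ at which the line is not tame has $\tilde t_n=\Theta$, so it is counted in $N_{3\Theta/4}$.

If $\Theta\le\ell^2$, we integrate (4.14) over $\mathcal L$. Lemma 4.1 gives $\int_{\mathcal L}N_{\Theta/2}\le\mathcal E+2\Sigma$.

If $\Theta>\ell^2$, then $2^{-J}N_{\Theta/2}\le2^{-\ell}b\le1/2$. Since $N_{3\Theta/4}$ is an integer, (4.14) implies $N_{3\Theta/4}\le4W$.

In both cases, (4.8) and (4.9) bound the left-hand side of (4.6) by

$$C\Theta\big(\Sigma e^{-2G(\Theta)}+e^{2\Theta}\mathcal M\big).$$

This proves the lemma, since $\Theta$ is large and $G(\Theta)\ge\sqrt\Theta/100$. □

We apply Lemma 4.4 twice: first to the lines whose first endpoint is bad at some time, then to all lines. This is where it matters that there are three constraints.

**Lemma 4.5.** *If $(a,w)$ is admissible, there is an admissible pair $(a_+,w_+)$ with $a_+\ge a$ and*

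$$w_+\ge w+\frac1C\max\Big(w^{1/4},\frac w{\ell^2}\Big),\qquad a_+\le a\Big(1+C\min\Big(w^{-1/2},\frac\ell w\Big)\Big)+C .$$

*Proof.* Take first $\Theta_1=w/20$. Let $\mathcal B$ be the set of points which are bad, for this parameter, at some time in $[a+20,b]$. Let $\mathcal L$ be the set of lines whose first endpoint lies in $\mathcal B$. Since $\int u_{n-1}\,dy\le K$, (4.2) gives

$$\mathcal M\le C\Sigma^2e^{8\Theta_1}=C\Sigma e^{-12\Theta_1}.$$

Put $a_1=(a+20)(1+6K/\Theta_1)$. By Lemma 4.4, the measures of the lines of $\mathcal L_n$ which are not $\Theta_1$-tame sum, over $n\in[a_1,b]$, to at most $2\Sigma e^{-G(\Theta_1)}$.

Next take $\Theta_2=G(\Theta_1)/10\le\Theta_1/1000$, the set of all lines, and $a'=a_1+1$. The variable $z$ of step $n$ is the first endpoint for the lines of step $n-1$. A point which is $\Theta_2$-bad belongs to $\mathcal B$. So the first application covers all the lines of step $n-1$ which enter the new quantity $\mathcal M$.

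Each such line has mass at most $K$. If it is $\Theta_1$-tame, it has mass at most $e^{-\Theta_1}$ on $\{u_{n-1}>e^{w/2}\}$. Using (4.2) for $\Theta_2$, we get

$$\mathcal M\le2K\Sigma e^{-G(\Theta_1)}+C\Sigma e^{4\Theta_2-\Theta_1}\le C\Sigma e^{-10\Theta_2}.$$

Put $a_2=(a_1+1)(1+6K/\Theta_2)$. For the parameter $\Theta_2$, Lemma 4.4 yields

$$\sum_{a_2\le n\le b}\nu_n\le2\Sigma e^{-G(\Theta_2)} .$$

By Lemma 4.2, the pair $a_+=a_2+10$, $w_+=w+G(\Theta_2)/2$ is admissible. It remains to observe that

$$\Theta_2\ge C^{-1}\max(\sqrt w,\,w/\ell),\qquad G(\Theta_2)\ge C^{-1}\max(w^{1/4},\,w/\ell^2).\qquad\square$$

**Proposition 4.6.** *There are $\delta>0$ and an integer $b_0\ge2$, depending only on $\Lambda$, such that*

$$b\ge b_0\quad\text{and}\quad\sum_{\sqrt b\le n\le b}\delta_n\le\delta\qquad\Longrightarrow\qquad\|h_b\|_{L^\infty}\le A .$$

*Proof.* Let $w_0$ be a constant large enough for the preceding lemmas. By Lemma 3.2, the pair $(\sqrt b+5,w_0)$ is admissible if $\delta$ is small. Apply Lemma 4.5 repeatedly until $w\ge20Kb$. Each application increases $\log a$ by at most

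$$C\min(w^{-1/2},\ell/w)+C/\sqrt b .$$

Group the applications according to the dyadic interval $[\bar w,2\bar w)$ containing $w$.

For $\bar w\le\ell^{7/2}$, there are at most $C\bar w^{3/4}$ applications in the group. Their first terms add up to at most $C\bar w^{1/4}$, hence to at most $C\ell^{7/8}$ over all these groups.

For $\bar w>\ell^{7/2}$, there are at most $C\ell^2$ applications in the group. Their first terms add up to at most $C\ell^3/\bar w$, hence to at most $C$ over all these groups.

There are at most $C\ell^3$ applications altogether, so the terms $C/\sqrt b$ contribute at most $C$. For $b$ large, we thus reach an admissible pair with

$$w\ge20Kb,\qquad a\le\sqrt b\,\exp(C\ell^{7/8})\le b-20 .$$

For this pair, take $\Theta=Kb$. By (2.6), every line is tame at every step up to $b$. Lemma 4.2 then gives $\varepsilon_b=0$. □

## 5 Linear convergence

Let $V$ be the space of sums of three bounded functions, the $j$-th depending only on the coordinates in $S_j$. A bounded function $g$ lies in $V$ if and only if $(I-E_1)(I-E_2)(I-E_3)g=0$. In that case, for any ordering $(i,j,k)$ of the indices,

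$$g=E_ig+E_j(I-E_i)g+E_k(I-E_j)(I-E_i)g. \tag{5.1}$$

**Lemma 5.1.** *Let $n\ge3$, and suppose that $\|\log q^n\|_\infty\le M$ and $\|\log q^l\|_\infty\le M$. Then*

$$F(q^n)-F(q^l)\le C_M(\delta_{n-1}+\delta_n),$$

*where $C_M$ depends only on $M$ and $\Lambda$.*

*Proof.* Each $\mu_j$ equals $E_jq^k$ for some $k\in[n-2,n]$. The Hellinger distance decreases when marginals are taken. So (2.4) and the bound on $q^n$ give

$$\|E_jq^n-\mu_j\|_2^2\le C_M(\delta_{n-1}+\delta_n).$$

Let $g=\log(q^l/q^n)\in V$. Each term in (5.1) has $L^2$ norm at most $\|g\|_2$. Hence

$$\begin{aligned}F(q^l)-F(q^n)&=\int(q^n-p)g+\int q^n(e^g-1-g)\\&\ge-\sum_j\|E_jq^n-\mu_j\|_2\|g\|_2+\frac{e^{-M}}2\|g\|_2^2 .\end{aligned}$$

We conclude by Young's inequality. □

**Lemma 5.2.** *One has $\sup_n\|\log q^n\|_\infty\le C$.*

*Proof.* Let $M=A+13\Lambda$ and $\delta'=\delta/(1+C_M)$. The intervals $[\sqrt b,b]$ with $b=b_0^{3^k}$, $k\ge1$, are disjoint, and $\sum\delta_n\le K$. So for some such $b\le C$, the sum of the $\delta_n$ over $[\sqrt b,b]$ is at most $\delta'$.

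By Proposition 4.6, $\|\log q^b\|_\infty\le M$. Since $\sum\delta_n$ converges, the proposition also gives $\|\log q^l\|_\infty\le M$ for all $l$ beyond some index, on which we need no bound. Letting $l\to\infty$ in Lemma 5.1, we obtain

$$\sum_{n>b}\delta_n\le C_M\delta'\le\delta .$$

Proposition 4.6 therefore applies at every time $n\ge(b+1)^2$. The earlier iterates are controlled by (2.6). □

**Theorem 5.3.** *Let $S_1,S_2,S_3$ be arbitrary and assume (2.1). There are constants $C$ and $\theta\in(0,1)$, depending only on $\Lambda$, and a solution $\overline\varphi$ of (2.2), such that the Sinkhorn iterates (2.3) satisfy*

$$\|\overline\varphi_j\|_{L^\infty}\le C,\qquad \|\varphi_j^n-\overline\varphi_j\|_{L^\infty}\le C\theta^n\qquad(j=1,2,3,\ n\ge0).$$

*The density $\overline q=e^{-c+\overline\varphi_1+\overline\varphi_2+\overline\varphi_3}$ is the unique minimizer of $\int q(c+\log q)\,dm$ under the constraints $E_jq=\mu_j$.*

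*Proof.* As explained in Section 2, we may assume that $S_1\cap S_2\cap S_3=\emptyset$. The value of $\theta<1$ may increase from line to line.

Put $\Phi_n=F(q^n)-\lim_lF(q^l)$. Lemmas 5.1 and 5.2 give $\Phi_n\le C(\Phi_{n-2}-\Phi_n)$, so $\Phi_n\le C\theta^n$. By (2.4) and Lemma 5.2, $\|\log\varrho_n\|_2^2\le C\delta_n$. Hence $\log q^n$ converges in $L^2$ to a bounded function $\log\overline q$, and $E_j\overline q=\mu_j$. The functions $g^n=\log(q^n/\overline q)$ belong to $V$ and satisfy

$$\|g^n\|_\infty\le C,\qquad\|g^n\|_2\le C\theta^n .$$

We next prove convergence on slices. Fix $i$ and a value of $x_i$ outside a null set. In this paragraph, integrals and norms are taken over all the remaining coordinates. Set

$$e_n=\int\overline q\,(e^{g^n}-1-g^n),$$

which is comparable to $\|g^n\|_2^2$. If $n\equiv i$, the increment $g^n-g^{n-1}$ does not depend on $x_i$, so $|e_n-e_{n-1}|\le C\theta^n$. At the other steps, the computation (2.4) can be made in the slice, and gives

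$$e_{n-1}-e_n\ge C^{-1}\|g^n-g^{n-1}\|_2^2 .$$

Let $n\equiv i+2$, and decompose $g^n=f_0+f_1+f_2$ by (5.1), in the order $(i,i+1,i+2)$. The function $f_0$ does not depend on $x_i$, so $\|f_0\|_2\le C\theta^n$. The operators $E_{i+1}$ and $E_{i+2}$ act within the slice. Therefore

$$\|f_1\|_2\le\|g^n\|_2+C\theta^n,\qquad \int(q^n-\overline q)f_2=0,\qquad \int(q^{n-1}-\overline q)f_1=0 .$$

It follows that

$$C^{-1}\|g^n\|_2^2\le\int(q^n-\overline q)g^n\le C\theta^n+C\|g^n-g^{n-1}\|_2\,\|g^n\|_2 .$$

Thus $e_n\le C(e_{n-1}-e_n)+C\theta^n$, and so $e_n\le(1-C^{-1})e_{n-3}+C\theta^n$. This gives $e_n\le C\theta^n$ for all $n$, uniformly in $x_i$. If $\{i,j,k\}=\{1,2,3\}$, then $E_jE_k$ integrates out every coordinate except $x_i$. We have therefore shown that

$$\big\|E_jE_k|g^n|\big\|_\infty\le C\theta^n\qquad(j\ne k). \tag{5.2}$$

Now let $j\equiv n$ and $f=(I-E_j)g^{n-1}$. The function $f$ is bounded. By (5.1) and (5.2), $\|E_j|f|\|_\infty\le C\theta^n$. Consequently,

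$$\log\varrho_n=E_jg^{n-1}+\log\frac{E_j(\overline q\,e^f)}{E_j\overline q}=E_jg^{n-1}+O(\theta^n)$$

uniformly. Since $g^n=g^{n-1}-\log\varrho_n$, we get $\|E_jg^n\|_\infty\le C\theta^n$. The increments at the next two steps are invariant under some $E_k$ with $k\ne j$. By (5.2), they change $E_jg^n$ by at most $C\theta^n$. So $\|E_jg^n\|_\infty\le C\theta^n$ for all $j$ and $n$, and (5.1) gives $\|g^n\|_\infty\le C\theta^n$.

Each $\varphi_j^n$ is a sum of increments $-\log\varrho_k=g^k-g^{k-1}$. The potentials therefore converge uniformly, at the stated rate, to a bounded solution of (2.2). Finally, for every feasible density $q$,

$$\int q(c+\log q)\,dm=\int q\log\frac q{\overline q}\,dm+\sum_j\int\overline\varphi_j\mu_j\,dm .$$

Since $q$ and $\overline q$ have the same mass, this is minimal exactly when $q=\overline q$. □

**Remark 5.4.** If $c$ is bounded and $\log q^n$ converges in $L^\infty$, the limit provides a density $p$ as in (2.1). So for a bounded cost, uniform convergence, uniform linear convergence and the existence of such a density are equivalent.

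**Remark 5.5.** Consider a three-way table whose entries are within a factor $e^\Lambda$ of those of a product probability table $m$. Start iterative proportional fitting of its two-way margins from $m$, or from any table within the same factor of $m$. By Theorem 5.3, $O_\Lambda(\log(2/\varepsilon))$ cycles give relative error at most $\varepsilon\in(0,1)$ in every cell, whatever the numbers of levels.

**Remark 5.6.** The theorem concerns three constraints treated in cyclic order. Its constants come from a pigeonhole argument and are much larger than those obtained in [3] for disjoint marginals. The proof does not cover four or more overlapping constraints. In that case a variable may belong to three constraints, and the linear bound (2.6) is no longer available. Even when each variable belongs to only two, other steps may intervene between the two steps compared in Lemma 4.5.
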